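\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\id}{{\rm id}}
\newcommand{\ep}{\epsilon}

\begin{document}

\noindent{\scriptsize\textsc{MSC Classification: 58D10, 57R40, 57R52, 68T99.
Keywords: Manifold Learning, Normal Steps, Isotopy, Discretized Gradient Flow}}
\vskip 0.4in

\title[A Bounded Number of Normal Steps]{A Bounded Number of Normal Steps Joins Isotopic Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One approach to manifold learning minimizes a penalty function on the space of embeddings of a manifold $M$ in $\R^N$ by gradient descent. If the penalty depends only on the image of the embedding, each step moves points along straight normal lines, and it has to end before the manifold meets itself. The known safe step length is at most the reach, and two isotopic embeddings can be arbitrarily many such steps apart. We prove that longer steps remove this obstruction. If $M$ is a closed $k$-manifold and $N\geq k+2$, then any two isotopic embeddings are joined, up to reparametrization, by at most $ck^4$ straight normal steps through embeddings. The constant $c$ is absolute, so the bound does not involve $M$, $N$, or the geometry of the embeddings. In particular, every unknot in $\R^3$ can be made round in a bounded number of normal steps. The steps form the discretized gradient flow of a smooth diffeomorphism invariant penalty. No such bound holds for plane curves.
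\end{abstract}

\maketitle

\section{Introduction}

Manifold learning looks for a $k$-dimensional submanifold of $\R^N$ that passes close to a given set of data. Gold and Rosenberg \cite{GR} treat this as an optimization problem on the space $\calE={\rm Emb}(M,\R^N)$ of smooth embeddings of a fixed compact manifold $M$. One chooses a penalty function $P:\calE\to\R$ and iterates
$$\phi_{i+1}=\phi_i-t_i\nabla P_{\phi_i},$$
where the gradient is taken in the $L^2$ metric. They isolate two constraints on this iteration. First, a natural penalty is invariant under ${\rm Diff}(M)$, and then $\nabla P_\phi$ is everywhere normal to $\phi(M)$. Second, the segment from $\phi_i$ to $\phi_{i+1}$ should lie in $\calE$. Their main theorem gives a step length $t^*$ which guarantees this for all normal directions.

The length $t^*$ is at most the reach of $\phi_i(M)$, so it is tiny when the manifold is sharply curved or nearly touches itself. It is pointed out in \cite[\S6]{GR} that the iteration may stall for this reason. This leads to a global question. {\it How many straight normal steps does it take to get from an initial embedding to an optimal one, without leaving $\calE$?} The answer is a lower bound for the running time of the method, for every invariant penalty and every rule for the step size.

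One expects the answer to grow with the complexity of the embeddings. A badly tangled unknot seems to need many straight moves, and the requirement that they be normal forbids even translations and dilations. For steps shorter than the reach, and for arbitrary steps in the plane, the number is indeed unbounded (Proposition \ref{prop:lower}).

Our main result (Theorem \ref{thm:main}) is that in codimension at least two it is bounded. {\it If $M$ is closed of dimension $k$ and $N\geq k+2$, then the image of any embedding can be carried exactly onto the image of any isotopic embedding by at most $ck^4$ normal steps, where $c$ is an absolute constant.} The bound does not depend on the ambient dimension, on the topology of $M$, or on volume, curvature or reach. It includes classical knots and links, and knotted surfaces in $\R^4$. Moreover, the steps are the iterates of gradient descent for some smooth invariant penalty whose only zero is the target.

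The paper is arranged as follows. Earlier work is discussed in \S2, and the proof is outlined in \S3. In \S4 we identify chains of normal steps with discretized gradient flows and give the two lower bounds. The main theorem is proved in \S5, and \S6 describes its limitations and some open questions. Appendix A proves a factorization of diffeomorphisms of $\R^N$ which is needed when $N\leq 2k+1$.
\medskip

We end the Introduction with the basic definition. All maps are smooth, and $M$ is compact, without boundary, possibly disconnected, and of dimension $k\geq1$.

\begin{defn}
Let $\Sigma,\Sigma'\subset\R^N$ be images of embeddings of $M$. A {\rm normal step} from $\Sigma$ to $\Sigma'$ is a normal vector field $u$ on $\Sigma$ such that $x\mapsto x+tu(x)$ is an embedding for every $t\in[0,1]$ and has image $\Sigma'$ at $t=1$. We write $D(\Sigma,\Sigma')$ for the least number of consecutive normal steps leading from $\Sigma$ to $\Sigma'$.
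\end{defn}

The function $D$ satisfies the triangle inequality and is invariant under similarities. The reverse of a normal step is usually not normal, so the order of the arguments matters.

\section{Related work}

The closest work is \cite{GR}, which estimates a single step. The role of the reach goes back to Federer \cite{Fed}. The space of submanifolds with a lower bound on the reach can be very hard to traverse: Nabutovsky \cite{Nab} showed that some hyperspheres of dimension at least five must become uncomputably thin during any isotopy to a round sphere. For continuous normal motion, Michor and Mumford \cite{MM} used zigzags to show that the $L^2$ geodesic distance between isotopic submanifolds is zero. That result concerns the length of a path, and does not limit the number of straight pieces in it.

Straight steps through embeddings have been counted in graph drawing, where they are called linear morphs and need not be normal. The worst case number is $\Theta(n)$ for plane graphs with $n$ vertices \cite{Ala}, and also for trees in $\R^3$ \cite{Ars}. The edges stay straight in these results. Our planar lower bound is the smooth form of the spiral example in \cite{Ala}, while the main theorem shows that the spatial lower bound has no smooth counterpart.

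Diffeomorphisms have been factored into maps that change one coordinate \cite{Tes}, and into optimal transport maps \cite{AG}. In these papers the number of factors depends on the diffeomorphism, except near the identity. Uniform bounds are known in other settings. Calder and Siegel \cite{CS} bound the width of homotopies, Vaserstein \cite{Vas} bounds the number of elementary factors of a matrix function, and Burago, Ivanov and Polterovich \cite{BIP} bound every conjugation invariant norm on the identity component of ${\rm Diff}_c(\R^N)$. The Appendix uses the displacement argument of \cite{BIP}, the perfectness theorems of \cite{Thu,Ryb,Tsu}, and a simple case of the idea of \cite{CS,Vas}.

Finally, the coils in \S5 are modeled on the spirals of Nash \cite{Nash}. Corrugating a submanifold so that a given direction becomes nearly normal is familiar from Gromov's directed embeddings \cite{Gro} and from the compression theorem \cite{RS}. Our problem has the additional requirement that the corrugation be created, moved and completely removed by a fixed number of exactly normal steps.

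\section{Proof Outline for the Step Count Estimate}

\subsection{General Overview}
A {\it layer} is a diffeomorphism of $\R^N$ that moves points parallel to a locally constant direction $e$, which we think of as vertical. Isotopic submanifolds differ by a bounded number of layers. For $N\geq 2k+2$ this is easy up to small perturbations, and in general it is Theorem \ref{thm:layers}. The main work is Theorem \ref{thm:layer}: the effect of any layer on any submanifold of codimension at least two is reproduced by $19(k+1)$ normal steps.

The model is a vertical line, which cannot move vertically by a normal step. One step turns it into a tightly wound helix. The helix is nearly horizontal, so a second step can move it a long way vertically. A third step collapses it onto its axis. This last step is normal because the helix has constant distance from the axis.

Proposition \ref{prop:coil} carries this out where the normal bundle is trivial and the height function has no critical points. Each critical point is left behind at the end of a long thin finger, and Lemma \ref{lem:finger} retracts these fingers. A covering argument handles twisted normal bundles.

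\subsection{Note on the Order of the Parameters}
A coil has a radius $\ep$ and a frequency $\lambda$. All cutoff functions and loop shapes are fixed first. Then $\ep$ is chosen small, and only then is $\lambda$ chosen large. The reach of a coil tends to zero as $\lambda\to\infty$, so it cannot be used to prove embeddedness. Instead, the moving part of the coil lies in an embedded $(k+1)$-dimensional tube which converges as $\lambda\to\infty$. The geometry of the data affects $\ep$ and $\lambda$, but not the number of steps.

\section{A Condition for Discretized Gradient Flow Lines}

By \cite[\S4]{GR}, a discretized gradient flow of an invariant penalty whose segments stay in $\calE$ is a chain of normal steps. The converse also holds. Here the gradient is defined by $dP_\phi(Y)=\int_M\nabla P_\phi\cdot Y\,{\rm dvol}_\phi$.

\begin{thm}\label{thm:penalty}
Let $\Sigma_0,\ldots,\Sigma_m$ be distinct, and let $u_i$ be a normal step from $\Sigma_i$ to $\Sigma_{i+1}$. There is a smooth ${\rm Diff}(M)$-invariant function $P:\calE\to[0,\infty)$, vanishing exactly on the embeddings with image $\Sigma_m$, such that $P(\phi)=m-i$ and $\nabla P_\phi=-u_i\circ\phi$ whenever $\phi(M)=\Sigma_i$ and $i<m$.
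\end{thm}

\begin{proof}
For $h\in C^\infty(\R^N)$, put $I_h(\phi)=\int_M h\circ\phi\ {\rm dvol}_\phi$. This is smooth and invariant. If $h$ vanishes on $\phi(M)$, its gradient at $\phi$ is $\nabla h\circ\phi$. Choose $h_i$ with $h_i=0$ and $\nabla h_i=u_i$ on $\Sigma_i$, and choose $\rho_i\geq0$ with zero set $\Sigma_i$. An embedding of $M$ into itself is onto, so $I_{\rho_i}(\phi)=0$ exactly when $\phi(M)=\Sigma_i$. Composing $I_{\rho_i}$ with a cutoff function gives $b_i:\calE\to[0,1]$ which equals one near $\Sigma_i$ and zero near the other $\Sigma_j$. Now take
$$P=I_{\rho_m}\prod_{i<m}(1-b_i)+\sum_{i<m}(m-i)\,b_i\exp\big(-I_{h_i}/(m-i)\big).\qedhere$$
\end{proof}

Thus $D$ is the least number of iterations that an invariant penalty can achieve. Before bounding it, we record two situations in which there is no bound.

\begin{prop}\label{prop:lower}
{\rm (a)} Let $N>k$, and allow only steps whose length is at most the reach of the current submanifold. Then the number of steps needed is unbounded on every isotopy class.

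{\rm (b)} The function $D$ is unbounded on embedded circles in $\R^2$.
\end{prop}

\begin{proof}
(a) Say that $\Sigma$ is $\eta$-dense if it comes within $\eta$ of every point of the unit ball. Every isotopy class has such members for every $\eta>0$. If $\eta\leq1/3$, the reach of $\Sigma$ is at most $\eta$. Otherwise, starting at a point of $\Sigma$ within $\eta$ of the origin and going slightly more than $\eta$ along a normal, we would find a point of the ball at distance more than $\eta$ from $\Sigma$. So one step leaves $\Sigma$ $2\eta$-dense, and it takes at least $\log_2(2/(3\eta))$ steps to get inside the ball of radius $1/4$.

(b) Lift the angle of the tangent vector to a real function, and let $\omega$ be its largest change along an arc that goes at most once around the curve. During a step, each tangent vector moves on a segment which avoids zero, so it turns by less than $\pi$. Hence $\omega$ changes by at most $2\pi$. A round circle has $\omega=2\pi$, and the boundary of a thin spiral strip can have arbitrarily large $\omega$.
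\end{proof}

\section{Estimates for the Number of Normal Steps}

In this section $N\geq k+2$.

\subsection{Notation and Definitions}\label{sec:notation}

\begin{enumerate}
\item For an embedding $\phi$, we write $v^\perp$ for the normal component of a vector $v$ at $\phi(x)$, and $p$ for the nearest point projection onto $\phi(M)$. A normal field $u$ shorter than the reach is a normal step, however large its derivatives are, since $p\circ(\phi+tu)=\phi$.

\item We write $D(\phi,\psi)$ for $D(\phi(M),\psi(M))$. To check that a step ends at $\psi(M)$, it suffices to check that it ends inside $\psi(M)$. Steps which take place in disjoint open subsets of $\R^N$ can be made simultaneously.

\item A {\it slide} in the unit direction $e$ is a diffeomorphism $\tau(y)=y+f(y)e$, where $f$ has compact support and $1+\partial_ef>0$. For example, the time one map of a compactly supported vector field parallel to $e$ is a slide. A {\it layer} is a product of finitely many slides with disjoint supports. We again write it as $\id+fe$, with $e$ locally constant on a neighborhood $W$ of $\supp\tau$. The maps $\tau_t=\id+tfe$, $0\leq t\leq 1$, are layers which preserve $\supp\tau$. Inverses and affine conjugates of layers are layers. We let $\pi$ denote orthogonal projection along $e$.

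\item {\it Splitting a slide.} Let $\chi_1,\ldots,\chi_m\geq0$ be functions which are constant along $e$ and have sum at most one. Put $\tau^j=\id+(\chi_1+\cdots+\chi_j)fe$. Then $\tau^j(\tau^{j-1})^{-1}$ is a slide supported in $\supp\tau\cap\supp\chi_j$. The product $\tau^m$ of these slides agrees with $\tau$ wherever $\sum\chi_j=1$.

\item {\it Prescribing heights.} Let $K\subset\R^N$ be a compact submanifold, possibly with boundary, on which $\pi$ is an embedding, and let $a\in C^\infty(K)$. Then some slide sends each $x\in K$ to $x+a(x)e$. It can be supported in any neighborhood of the union of the segments $[x,x+a(x)e]$, $x\in\supp a$. Indeed, extend $a$ to a function constant along $e$, cut off the field $ae$ outside that neighborhood, and take the time one map.

\item We fix a nonincreasing function $\beta$ equal to one on $[0,1]$ and to zero on $[2,\infty)$.
\end{enumerate}

\subsection{Retracting Graphs and Fingers}

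\begin{lem}\label{lem:small}
Fix an embedding $\phi$ and a number $\Lambda$. Suppose that $\phi_0,\phi_1$ have $C^2$ norm at most $\Lambda$ and are sufficiently $C^1$ close to $\phi$. Then there is a diffeomorphism $g$ of $M$, $C^1$ close to the identity, such that $\phi_1\circ g-\phi_0$ is a normal step from $\phi_0$ to $\phi_1$. We have $g(x)=x$ whenever $\phi_1(x)-\phi_0(x)$ is normal to $\phi_0$ at $x$.
\end{lem}

\begin{proof}
The affine normal space of $\phi_0$ at $x$ meets the $\phi_1$-image of a ball of fixed small radius about $x$ in exactly one point $\phi_1(g(x))$. The intersection is transverse and close to $\phi_0(x)$. Differentiating $\partial_i\phi_0\cdot(\phi_1\circ g-\phi_0)=0$ gives
$$\partial_i\phi_0\cdot\big(d\phi_1(\partial_jg)-\partial_j\phi_0\big)=-\partial_{ij}\phi_0\cdot(\phi_1\circ g-\phi_0).$$
The right side is small, so $g$ is $C^1$ close to the identity. The segment from $\phi_0$ to $\phi_1\circ g$ is then $C^1$ close to $\phi$, and so it consists of embeddings. The last claim follows from uniqueness.
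\end{proof}

A steep normal graph can be undone if it has constant length where it is steep.

\begin{lem}\label{lem:collapse}
Let $v$ be a normal field along $\phi$ with $|v|=1$ on an open set $V$, and let $K\subset V$ be compact. There is $\ep_0>0$ such that $D(\phi+\ep v',\phi)\leq1$ for all $\ep<\ep_0$ and all normal fields $v'$ with $v'=v$ off $K$ and $|v'|=1$ on $V$.
\end{lem}

\begin{proof}
Lemma \ref{lem:small} gives a step $\phi_t=(1-t)(\phi+\ep v)+t\phi\circ g$. On $V$ we have $v\cdot d(\phi+\ep v)=0$, so $g=\id$ there. Define $\phi_t'$ by the same formula with $v'$ in place of $v$. Its velocity is normal to $\phi'_0$: off $K$ nothing has changed, and on $V$ the velocity is $-\ep v'$, with $v'\cdot d(\phi+\ep v')=0$. Also $p\circ\phi'_t=p\circ\phi_t$, since both equal $\phi$ on $V$. This map is a diffeomorphism onto $\phi(M)$ for small $\ep$. Hence $\phi'_t$ is an embedding.
\end{proof}

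\begin{lem}\label{lem:flat}
Let $\Delta\subset\Sigma$ be a flat round $k$-disc with a constant unit normal $m$. There is $\delta>0$ such that $D(\Sigma+Ym,\Sigma)\leq2$ for every function $Y$ with $|Y|\leq\delta$ which is supported in the concentric disc $\frac12\Delta$. For small $\delta$, the steps take place arbitrarily close to $\Delta$.
\end{lem}

\begin{proof}
Choose a constant unit normal $m'\perp m$, and a cutoff $\zeta$ supported in $\Delta$ and equal to one near $\frac12\Delta$. Put $\ep=2\delta$. The field $\zeta\sqrt{\ep^2-Y^2}\,m'$ is normal to $\Sigma+Ym$, and it moves this submanifold through short normal graphs over $\Sigma$. The result is $\Sigma+\ep v'$, where $|v'|=1$ near $\frac12\Delta$ and $v'=\zeta m'$ off $\frac12\Delta$. Apply Lemma \ref{lem:collapse}.
\end{proof}

\begin{lem}\label{lem:finger}
Let $\Delta\subset\Sigma$ be a flat $k$-disc with center $0$ and unit normal $e$. Let $h\in\R$, and suppose that the segment $[0,he]$ meets $\Sigma$ only at $0$. There is a function $Z$ on $\Delta$ with arbitrarily small support, with values between $0$ and $h$, and equal to $h$ near $0$, such that $D(\Sigma+Ze,\Sigma)\leq4$. The steps take place arbitrarily close to the segment.
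\end{lem}

\begin{proof}
Shrink $\Delta$ to a small radius $R$, choose a constant unit normal $m\perp e$, and take a small $\delta$ as in Lemma \ref{lem:flat}. We use coordinates $(x,y,z)$ along $\Delta,m,e$, and put $\rho=|x|$.

For a large integer $n$, choose $Y(\rho)$ supported in $(0,R/2)$ with $|Y|\leq\delta$, which is affine and increases by $\delta$ on each of $n$ disjoint closed intervals $I_1<\cdots<I_n$. Fix a monotone function $b:[0,1]\to[0,1]$ which is $0$ near $0$ and $1$ near $1$. Let $Z(\rho)$ be locally constant off the $I_j$, and on $I_j$ let
$$Z=h\big(1-(j-1+b(r))/n\big),$$
where $r\in[0,1]$ is the increasing affine parameter on $I_j$.

The first step goes from $(x,0,Z)$ to $(x,Y,Z)$. It is normal and passes through graphs over $\Delta$.

The second step lowers this surface to $z=0$. Over $I_j$, the curve $(\rho,Y(\rho))$ is a straight segment of length at least $\delta$. Let $a$ be its arclength, and write $Z=g(a)$. In the vertical plane over this segment, move $(a,g)$ to $(a+gg',0)$. Off the $I_j$, move by $-Ze$. These formulas define a smooth rotationally symmetric field. It is orthogonal to the profile curve and to the rotation orbits, so it is normal. For large $n$,
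$$|gg''|\leq h^2\max|b''|/(n\delta^2)<1.$$
Thus $a\mapsto a+tgg'$ is a diffeomorphism of the segment which is the identity near its ends. The projection of the moving surface to the $(x,y)$ coordinates is therefore an embedding for all $t\in[0,1]$.

We have arrived at $\Sigma+Ym$, and Lemma \ref{lem:flat} supplies the last two steps.
\end{proof}

\subsection{Moving Coils}

Fix an open set $U\subset M$, a submersion $\theta:U\to\R$, a compact set $C\subset U$, and a compact neighborhood $C'\subset U$ of $C$. Choose cutoffs $\zeta_1,\zeta_2\in C_c^\infty(U,[0,1])$ with $\zeta_1=1$ near $C'$ and $\zeta_2=1$ near $\supp\zeta_1$. Let $S^1=\R/2\pi{\mathbb Z}$.

\begin{defn}
A {\rm loop field} along $\phi$ is a map $\gamma:U\times S^1\to\R^N$ such that $s\mapsto\gamma^\perp(x,s)$ is an embedding of $S^1$ for each $x$, and $\gamma(x,s)$ is a unit normal vector for $x\notin C$. Its {\rm tube} and its {\rm coil} are
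$$\Phi_\gamma(x,s)=\phi(x)+\ep\gamma(x,s),\qquad
S_\gamma(x)=\phi(x)+\ep\zeta_2(x)\,\gamma\big(x,\lambda\zeta_1(x)\theta(x)\big).$$
\end{defn}

The coil is defined on all of $M$. Over $C'$ it is the graph $s=\lambda\theta(x)$ inside the tube.

\begin{lem}\label{lem:tube}
For small $\ep$, $\Phi_\gamma$ embeds $C'\times S^1$, and $S_\gamma$ is an embedding for every $\lambda$. The bound on $\ep$ is uniform for loop fields which are $C^1$ close on $C'\times S^1$ to a given compact family.
\end{lem}

\begin{proof}
Identify a tubular neighborhood of $\phi(M)$ with part of the normal bundle, and dilate the fibers by $1/\ep$. In these coordinates $\Phi_\gamma$ converges in $C^1$ to the embedding $(x,s)\mapsto(x,\gamma^\perp(x,s))$, with the stated uniformity. This proves the first claim, and shows that $S_\gamma$ embeds $C'$. It also embeds $M\setminus C$, where it is a short normal graph. Two points with the same image are $O(\ep)$ apart, so they both lie in $C'$ or both lie in $M\setminus C$.
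\end{proof}

To move along a coil, choose a vector field $X$ on $U$ with $d\theta(X)=1$. Adding $(\nabla d\theta)\otimes X$ to any connection $\nabla$ gives a connection for which $d\theta$ is parallel. Its exponential map $E$ satisfies
\begin{equation}\label{eq:exp}
\lambda\theta\big(E_x(\xi+\sigma X/\lambda)\big)=\lambda\theta(x)+\sigma
\qquad(\xi\in\ker d\theta_x,\ \sigma\in\R).
\end{equation}
Let $Q=Q_x$ be the orthogonal projection of $\R^N$ onto the orthogonal complement of $d\phi(\ker d\theta_x)$. The next lemma turns normal steps of loops into normal steps of coils.

\begin{lem}\label{lem:loops}
Let $\gamma_0,\gamma_1$ agree off $C$. Suppose that $(1-t)\gamma_0+t\gamma_1$ is a loop field for all $t\in[0,1]$, and that
\begin{equation}\label{eq:loops}
Q\partial_s\gamma_0\cdot(\gamma_1-\gamma_0)=0,\qquad
Q\partial_s\gamma_0\cdot\partial_s\gamma_1>0.
\end{equation}
Then $D(S_{\gamma_0},S_{\gamma_1})\leq1$ whenever $\ep$ and $\mu=1/(\ep\lambda)$ are small enough. The same holds if $\gamma_0$ depends smoothly on $\ep$ over $C$, with the hypotheses imposed at $\ep=0$.
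\end{lem}

\begin{proof}
For $(x,s)\in C'\times S^1$ and unknowns $\xi\in\ker d\theta_x$ and $\sigma\in\R$, put $x^*=E_x(\ep\xi+\ep\mu\sigma X)$ and
$$w=\ep^{-1}\big(\phi(x^*)-\phi(x)\big)+\gamma_1(x^*,s+\sigma)-\gamma_0(x,s).$$
We impose the $k$ equations which say that $w$ is orthogonal to
\begin{equation}\label{eq:tangent}
d_x\Phi_{\gamma_0}(\ker d\theta)\quad\text{and}\quad
\partial_s\gamma_0+\mu\,d_x\Phi_{\gamma_0}(X).
\end{equation}
They are smooth in all variables up to $\ep=\mu=0$. At $\ep=\mu=0$, the first $k-1$ equations determine $\xi$ and give $w=Q(\gamma_1(x,s+\sigma)-\gamma_0(x,s))$. By (\ref{eq:loops}), the last equation then has the nondegenerate solution $\sigma=0$. The implicit function theorem gives a locally unique solution $w(x,s)$ for small $\ep,\mu$, and it converges smoothly to $Q(\gamma_1-\gamma_0)$. By uniqueness $w=0$ off $C$, so we extend $w$ by zero.

The normal part of $\gamma_0+tw$ converges to that of $(1-t)\gamma_0+t\gamma_1$. By Lemma \ref{lem:tube}, the segment $S_{\gamma_0+tw}$ consists of embeddings. At $s=\lambda\theta(x)$, the vectors (\ref{eq:tangent}) span the tangent space of $S_{\gamma_0}$, so this segment is normal. By (\ref{eq:exp}), it ends at $S_{\gamma_1}(x^*)$.
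\end{proof}

We come to the long step.

\begin{lem}\label{lem:long}
Let $\tau=\id+fe$ be a layer. Suppose that $\phi(U)\subset W$, that $\theta=\phi\cdot e$, and that $K=\phi^{-1}(\supp\tau)$ lies in the interior of $C$. Let $\gamma$ be a loop field with $\gamma\cdot e=0$ over a neighborhood of $K$. Then for each small $\ep$, we have $D(S_\gamma,\tau\circ S_\gamma)\leq1$ for all large $\lambda$.
\end{lem}

\begin{proof}
Write $\Phi=\Phi_\gamma$. Fix $\ep$ so small that Lemma \ref{lem:tube} applies, that $\Phi\cdot e=\theta$ near $\Phi^{-1}(\supp\tau)$, and that $S_\gamma(M\setminus C)$ keeps a positive distance from $\supp\tau$, uniformly in $\lambda$. On $C'\times S^1$, put
$$w=\tau\Phi\big(E_x(\xi+\sigma X/\lambda),\,s+\sigma\big)-\Phi(x,s),$$
and require $w$ to be orthogonal to $d_x\Phi(\ker d\theta)$ and to $\partial_s\Phi+\lambda^{-1}d_x\Phi(X)$.

At $\lambda^{-1}=0$, these vectors span the $k$-plane $d\Phi(\ker d\theta\oplus\R\partial_s)$. On $\Phi^{-1}(\supp\tau)$ this plane is orthogonal to $e$. The vectors $\tau(y)-y$ and $d\tau(v)-v$ are multiples of $e$ on $\supp\tau$ and vanish elsewhere. Hence $(\xi,\sigma)=(0,0)$ is a solution, and the Jacobian of the equations in $(\xi,\sigma)$ is the Gram matrix of a basis of the $k$-plane. So for large $\lambda$ there is a locally unique solution $w(x,s)$. It converges smoothly to $\tau\Phi-\Phi$ and vanishes off $\Phi^{-1}(\supp\tau)$.

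Therefore $\Phi+tw$ converges to the embedding $\tau_t\Phi$, uniformly in $t\in[0,1]$. The points that move stay close to $\supp\tau$, so they avoid $S_\gamma(M\setminus C)$. Thus $u(x)=w(x,\lambda\theta(x))$, extended by zero, moves $S_\gamma$ through embeddings. It is normal by construction, and it ends in $\tau S_\gamma(M)$ by (\ref{eq:exp}).
\end{proof}

\begin{prop}\label{prop:coil}
Let $\tau=\id+fe$ be a layer. Suppose that $K=\phi^{-1}(\supp\tau)$ has a neighborhood $U$ on which the normal bundle is trivial and $\theta=\phi\cdot e$ has no critical points. Then $D(\phi,\tau\phi)\leq7$.
\end{prop}

\begin{proof}
Choose $\chi,\chi'\in C_c^\infty(U,[0,1])$ with $\chi=1$ near $K$ and $\chi'=1$ near $\supp\chi$, and put $C=\supp\chi'$. Take orthonormal normal fields $n_1,n_2$ on $U$, and let $n(x,s)=n_1\cos s+n_2\sin s$.

\smallskip\noindent{\bf Step 1:} Go from $\phi$ to $S_n$, by \S\ref{sec:notation}(1).

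\smallskip\noindent{\bf Step 2:} Make the loops horizontal near $K$, by setting
$$\gamma=n-\chi\,(n\cdot e)\,d\phi(X).$$
The change is tangent to $\phi$ and $\partial_sn$ is normal, so Lemma \ref{lem:loops} leads from $S_n$ to $S_\gamma$. Since $d\phi(X)\cdot e=1$, we have $\gamma\cdot e=0$ near $K$.

\smallskip\noindent{\bf Step 3:} Go to $\tau S_\gamma$, by Lemma \ref{lem:long}.

\smallskip
From here on, loop fields, normal components and $Q$ refer to the embedding $\tau\phi$. The function $\theta$ on $U$ stays the same. For small $\ep$, $\tau S_\gamma$ is the coil along $\tau\phi$ of
$$\gamma_1=\ep^{-1}\big(\tau(\phi+\ep\gamma)-\tau\phi\big).$$
This equals $n$ off $\supp\chi$ and is smooth in $\ep$. At $\ep=0$ it is $d\tau(\gamma)=A(\cos s,\sin s)$ for a linear map $A=A(x):\R^2\to\R^N$. The normal component $A^\perp$ is injective, since $d\tau$ induces an isomorphism of normal bundles.

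\smallskip\noindent{\bf Step 4:} Tilt the loops into the normal spaces. The $2\times2$ matrices $H_0=(A^\perp)^TA^\perp$ and $H_1=(QA)^TQA$ are positive definite. Put
$$A_2=A^\perp H_0^{-1}H_1,\qquad \gamma_2=A_2(\cos s,\sin s).$$
Then $(QA)^TA_2=H_1=(QA)^TA$, which gives (\ref{eq:loops}). The normal component of $(1-t)A+tA_2$ is $A^\perp H_0^{-1}((1-t)H_0+tH_1)$, which is injective. Also $\gamma_2=n$ off $\supp\chi$. So Lemma \ref{lem:loops} leads to $S_{\gamma_2}$.

\smallskip\noindent{\bf Step 5:} Make the loops round. Each $\gamma_2(x,\cdot)$ is an ellipse centered at the origin of the normal space. Let $m$ be its outward unit normal within its own plane, and let $\kappa>0$ be its curvature. Put $R=1+L\chi'$, with $L$ so large that $|\gamma_2|\leq R$. Since $\gamma_2\cdot m>0$, there is a smooth $a(x,s)\geq0$, zero off $C$, such that $\gamma_3=\gamma_2+am$ has length $R(x)$. The outward normal rays foliate the exterior of the ellipse, so each loop $\gamma_2+tam$ is embedded. Moreover $\partial_s\gamma_2\cdot m=0$, and $\partial_s\gamma_2\cdot\partial_s\gamma_3=(1+a\kappa)|\partial_s\gamma_2|^2>0$. So Lemma \ref{lem:loops} leads to $S_{\gamma_3}$.

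\smallskip\noindent{\bf Step 6:} Shrink these circles radially to $\gamma_4=\gamma_3/R$, again by Lemma \ref{lem:loops}.

\smallskip\noindent{\bf Step 7:} Now $\gamma_4$ is a unit normal vector everywhere. Lemma \ref{lem:collapse}, with $v=\zeta_2\gamma_4(\cdot,0)$ and the compact set $\supp\zeta_1$, leads from $S_{\gamma_4}$ to $\tau\phi$. Its bound on $\ep$ does not depend on $\lambda$.

\smallskip
All seven steps are valid if we take $\ep$ small and then $\lambda$ large.
\end{proof}

\subsection{Calculating the Cost of a Layer}

We now remove the two hypotheses of Proposition \ref{prop:coil}, one at a time.

\begin{prop}\label{prop:critical}
Let $\tau=\id+fe$ be a layer, and suppose that the normal bundle of $\phi$ is trivial near $\phi^{-1}(\supp\tau)$. Then $D(\phi,\tau\phi)\leq19$.
\end{prop}

\begin{proof}
Call a point of $\phi(M)\cap\supp\tau$ {\it critical} if $e$ is normal there. By Lemma \ref{lem:small}, we may replace $\phi$ by a $C^1$ small, $C^2$ bounded perturbation $\phi'$ at the cost of two steps, one from $\phi$ to $\phi'$ and one from $\tau\phi'$ to $\tau\phi$. This preserves the hypothesis. We do it twice.

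First, for each of the finitely many directions $e$ of $\tau$, we make $\phi\cdot e$ a Morse function, and arrange that the line in direction $e$ through each of its critical points meets $\phi(M)$ nowhere else. This is possible by multijet transversality \cite{GG}. Indeed, a second intersection imposes $k+(N-1)>2k$ conditions on a pair of points of $M$.

Second, put a critical point at the origin. Near it, $\phi(M)$ is a graph $(x,y(x),H_0(x))$ over its tangent plane. Here the last coordinate is along $e$, and $y$ and $H_0$ are $O(|x|^2)$. Replace $y$ by $(1-\beta(|x|/r))y$ for a small $r$, and do the same at every critical point. The first property is preserved. Call the resulting submanifold $\Sigma$.

We describe the rest of the construction at one critical point. Put $h=f(0)$. The segments $[0,he]$ belonging to different critical points are disjoint, so they can be treated simultaneously. Near this segment, $\Sigma$ and $\tau\Sigma$ are the graphs of functions $H_0$ and $H_5$ in the $(k+1)$-plane $y=0$, with $H_5(0)=h$. We define $H_4,H_3,H_2,H_1$ in this order, each by changing the previous function on a much smaller disc. Let $\Sigma_j$ be $\tau\Sigma$ with $H_5$ replaced by $H_j$.

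\begin{enumerate}
\item[(i)] Rotate $x$ so that $H_5=h+ax_1+O(|x|^2)$. Cut off the quadratic remainder, so that $H_4=h+ax_1$ near $0$. By Lemma \ref{lem:small}, $D(\Sigma_4,\Sigma_5)\leq1$.

\item[(ii)] Put $H_3=H_4-\beta(|x|/r_3)ax_1$, which equals $h$ near $0$. On the disc where $H_4$ is affine, $\partial_1(x_1+aH_3)\geq1$. So orthogonal projection from the graph of $H_3$ to the flat graph of $H_4$ is a diffeomorphism there. Thus $\Sigma_3$ is a graph over a flat disc in $\Sigma_4$, in a constant normal direction, with height and support of size $O(r_3)$. By Lemma \ref{lem:flat}, $D(\Sigma_3,\Sigma_4)\leq2$.

\item[(iii)] Put $H_2=H_3+Z$, where $Z$ is a finger of height $-h$ from Lemma \ref{lem:finger}. Then $H_2=0$ near $0$, and $D(\Sigma_2,\Sigma_3)\leq4$.

\item[(iv)] Put $H_1=H_2+\beta(|x|/r_1)H_0$. By Lemma \ref{lem:small}, $D(\Sigma_1,\Sigma_2)\leq1$.
\end{enumerate}

Since $H_1=H_0$ near $0$, there is a layer $\tau'$ with $\tau'\Sigma=\Sigma_1$ whose support avoids the critical points. To construct it, first multiply $f$ by a cutoff, constant along $e$, which is zero near the line $\R e$ and is one outside a very thin tube about it. The resulting image of $\Sigma$ differs from $\Sigma_1$ only in its height over a small annulus about $x=0$. Correct this height by \S\ref{sec:notation}(5), using a slide supported close to $[0,he]$ but off $\R e$. The composition is the required layer.

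Proposition \ref{prop:coil} applies to $\tau'$, so $D(\Sigma,\Sigma_1)\leq7$. The total number of steps is $4+7+1+4+2+1=19$.
\end{proof}

\begin{thm}\label{thm:layer}
For every embedding $\phi$ and every layer $\tau$, we have $D(\phi,\tau\phi)\leq19(k+1)$.
\end{thm}

\begin{proof}
Consider one slide of $\tau$. Each fiber of $\pi\circ\phi$ is homeomorphic to a compact subset of a line, so every vector bundle over it is trivial. Hence each point of $\pi\phi(M)$ has a neighborhood over whose preimage the normal bundle is trivial.

The compact set $\pi\phi(M)$ has Hausdorff dimension at most $k$, and hence covering dimension at most $k$. Every open cover of such a space has a refinement consisting of $k+1$ families of disjoint open sets \cite{Ost}. So $\pi\phi(M)$ is covered by $k+1$ open sets, over whose preimages the normal bundle is trivial. Split the slide by \S\ref{sec:notation}(4), using a subordinate partition of unity on $\pi\phi(M)$.

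Doing this for all slides of $\tau$ at once, we pass from $\phi$ to $\tau\phi$ by $k+1$ layers. The intermediate embeddings have isomorphic normal bundles, and in the support of each slide they have the same projection. So Proposition \ref{prop:critical} applies to each of these layers.
\end{proof}

\subsection{The Main Theorem}

\begin{thm}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $M$ be a closed manifold of dimension $k\geq1$, let $N\geq k+2$, and let $\phi,\psi:M\to\R^N$ be smoothly isotopic embeddings. Then
$$D(\phi(M),\psi(M))\leq ck^4.$$
For $N\geq2k+2$, the bound may be replaced by $114(k+1)^2+3$.

Moreover, there is a smooth ${\rm Diff}(M)$-invariant penalty $P\geq0$, vanishing exactly on the embeddings with image $\psi(M)$, such that the iteration $\phi_{i+1}=\phi_i-\nabla P_{\phi_i}$, $\phi_0=\phi$, reaches $P=0$ within this number of steps. The values $P(\phi_i)$ decrease strictly, and every segment $[\phi_i,\phi_{i+1}]$ lies in $\calE$.
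\end{thm}

\begin{proof}
Suppose first that $N\leq2k+1$. By isotopy extension, $\psi=g\circ\phi$, where $g$ is the end of a compactly supported isotopy of $\R^N$. Since $N\geq3$, Theorem \ref{thm:layers} writes $g$ as a product of $O(N^3)=O(k^3)$ layers. Apply Theorem \ref{thm:layer} to each of them.

Now let $N\geq l=2k+2$. Perturb $\phi$ and $\psi$, at the cost of one step each, so that
$$(\psi^1,\ldots,\psi^{j-1},\phi^{j+1},\ldots,\phi^l):M\to\R^{2k+1}$$
is an embedding for each $j\leq l$. This holds generically, by Whitney's theorem. By \S\ref{sec:notation}(5), $l$ slides replace the first $l$ coordinates of $\phi$ by those of $\psi$. We now have $(\psi',\phi'')$ and wish to reach $\psi=(\psi',\psi'')$, where $\psi':M\to\R^l$ is an embedding.

Another $l$ slides multiply $\psi'$ by a large number $\Lambda$. After scaling by $1/\Lambda$, both $(\Lambda\psi',\phi'')$ and $(\Lambda\psi',\psi'')$ are close to $(\psi',0)$. So one step joins them, by Lemma \ref{lem:small}. A final $l$ slides remove the factor $\Lambda$. By Theorem \ref{thm:layer}, the total is at most $3l\cdot19(k+1)+3$.

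The submanifolds in a shortest chain are distinct, so Theorem \ref{thm:penalty} provides $P$.
\end{proof}

\section{Discussion}

In codimension at least two, the two constraints of \cite{GR} impose no lower bound on the number of iterations beyond a constant depending on $k$. The stalling in Proposition \ref{prop:lower}(a) comes from using a step length that is safe in all normal directions at once. Theorem \ref{thm:main} is an existence statement, not a fitting algorithm. The penalty is built from the initial and final submanifolds, and we claim nothing about the speed of descent for a prescribed data term. The intermediate submanifolds also have very large volume and very small reach. It would be interesting to know how the number of steps trades off against these quantities.

The case left open is that of hypersurfaces in $\R^N$ with $N\geq3$. By Theorem \ref{thm:layers}, boundedly many straight steps suffice there, so any obstruction must come from normality, and hence from diffeomorphism invariance. Our method does not apply, since a hypersurface has no room for coils. We also do not know whether the dependence on $k$ is necessary, or whether the theorem extends to manifolds with boundary.

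\appendix
\section{The Factorization into Layers}

Let $G$ be the group of diffeomorphisms of $\R^N$ which are joined to the identity by a compactly supported isotopy. For $g\in G$, let $\Vert g\Vert$ be the least number of layers with product $g$. Let $e_1,\ldots,e_N$ be the standard basis, and identify $\R$ with $\R e_1$. The implied constants in the bounds for $\Vert\cdot\Vert$ are absolute.

\begin{thm}\label{thm:layers}
For $N\geq3$ and all $g\in G$, we have $\Vert g\Vert=O(N^3)$.
\end{thm}

We use the following fact repeatedly.
\begin{equation}\label{eq:near}
\text{If $|dh-I|<1$, then $h\in G$ is a product of $N$ slides supported in $\supp h$.}
\end{equation}
Indeed, let $h^j$ have its first $j$ coordinates from $h$ and the others from the identity. Then $h^j$ is a diffeomorphism, and $h^j(h^{j-1})^{-1}$ is a slide in direction $e_j$. In particular, $\Vert g\Vert$ is finite for every $g\in G$.

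The first lemma is the argument of \cite{BIP}.

\begin{lem}\label{lem:six}
Let $H\subset G$ be a perfect subgroup which contains all slides in direction $e_1$. Then each $g\in H$ is a product of six $H$-conjugates of such slides.
\end{lem}

\begin{proof}
Write $g=c_1\cdots c_m$ with $c_i=[a_i,b_i]=a_ib_ia_i^{-1}b_i^{-1}$, where all $a_i,b_i$ are supported in one ball. Choose a slide $F$ such that the images of the ball under $F^0,\ldots,F^m$ are disjoint. Write $a^{(i)}=F^iaF^{-i}$, and put
$$A=\prod_{i=1}^ma_i^{(i)},\qquad B=\prod_{i=1}^mb_i^{(i)},\qquad
T=\prod_{i=0}^{m-1}(c_{i+1}\cdots c_m)^{(i)}.$$
Checking on each image of the ball gives $[F,T]=g^{-1}[A,B]$. Here $[F,T]$ is a product of two conjugates of $F^{\pm1}$. If a slide $F'$ displaces a ball containing the supports of $A$ and $B$, then $[A,B]=[[A,F'],B]$, which is a product of four conjugates of $F'^{\pm1}$.
\end{proof}

The next lemma is a form of the belt trick.

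\begin{lem}\label{lem:twist}
Let $N=3$, and let $R(r)$ be a smooth path of rotations about $e_1$, defined on a compact interval $J\subset\R e_1$. There is $h\in G$ with $\Vert h\Vert=O(1)$ which fixes $J$ pointwise and has derivative $R$ along $J$.
\end{lem}

\begin{proof}
We may assume that $J=[1,2]$. A lift of $R$ to the double cover $S^3$ of $SO(3)$ misses a point. Using the logarithm centered at the antipode of that point, we get $R(r)=\exp X_0\exp X_1(r)$ with smooth $X_i$ and $|X_i|\leq2\pi$. Extend the $X_i$ to functions supported in $(1/2,3)$ with $|X_i|\leq7$. Put $h_i(y)=\exp(X_i(|y|)/n)y$ and $h=h_0^nh_1^n$. Then $h(y)=R(|y|)y$ for $1\leq|y|\leq2$, so $h$ has the required derivative.

For a large absolute constant $n$, $h_i$ is close to the identity on each sphere $|y|=r$. Cover $S^2$ by two coordinate discs. Using a fixed cutoff, we factor a diffeomorphism of $S^2$ near the identity into two which are supported in these discs. As in (\ref{eq:near}), each of these is a product of two maps which change only one coordinate. The factors depend smoothly on parameters, and they are trivial for the identity. Hence $h_i$ is a product of four maps which are slides in one of the two charts given by the disc coordinates and $r$. With suitable orientations, these charts extend to two fixed elements of $G$, by the disc theorem. Thus $\Vert h_i\Vert=O(1)$.
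\end{proof}

From now on, $J\subset\R e_1$ is a finite union of compact intervals.

\begin{lem}\label{lem:germ}
Let $N\geq3$. If $h\in G$ fixes $J$ pointwise, then near $J$ it agrees with an element of norm $O(N^2)$.
\end{lem}

\begin{proof}
Consider matrix functions $A$ on the convex hull of $J$ with $Ae_1=e_1$ and $\det A>0$. The derivative of $h$ along $J$ extends to such a function. Say that $A$ {\it costs} $m$ if it is the derivative along this interval of an element of norm at most $m$ which fixes the interval pointwise. Costs are subadditive under products.

If $A$ differs from $I$ only in row $j$, then $A(s)=\exp(e_j\otimes\ell_s)$ for linear forms $\ell_s$ with $\ell_s(e_1)=0$. This costs one, as we see by cutting off the vector field $\ell_{y_1}(y)e_j$. Changing one row at a time, we see that $A$ costs $N$ if $|A-I|<1$, or if $A$ is triangular with positive diagonal. In particular, $\exp X(s)$ costs $4N$ if $X(s)$ is skew, annihilates $e_1$, and has norm at most $\pi$.

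By Gram--Schmidt, it remains to treat paths in $SO(N-1)$. The last column of a smooth path in $SO(d)$, $d\geq3$, misses some point $q\in S^{d-1}$. Rotate this column to $-q$ along the shortest geodesic, and then rotate $-q$ to the last basis vector. These two factors have the form $\exp X(s)$ above, and they leave a path in $SO(d-1)$. After a total cost $O(N^2)$, we have a path in $SO(2)$. This costs $O(1)$ by Lemma \ref{lem:twist}, since a layer of $\R^3$ extends to $\R^N$ by a cutoff in the remaining variables.

So we may assume that $dh=I$ along $J$. Cutting off $h-\id$ outside a thin neighborhood of $J$ then gives a map to which (\ref{eq:near}) applies.
\end{proof}

Call an embedding $\alpha:J\to\R^N$ {\it $m$-straight} if an element of norm at most $m$ sends $\alpha(s)$ to $se_1$ for all $s\in J$.

\begin{lem}\label{lem:conj}
Let $N\geq3$ and $g\in G$. Suppose that $\alpha$ and $g\alpha$ are $m$-straight whenever $\alpha$ parametrizes a finite union of segments parallel to $e_1$. Then $\Vert g\tau g^{-1}\Vert=O(Nm+N^3)$ for every slide $\tau$ in direction $e_1$.
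\end{lem}

\begin{proof}
Put $a=1/(4N)$, and let $\delta$ be small depending on $g$ and $N$.

Suppose first that a slide $\sigma$ is supported in a union of boxes with sides at most $\delta$, at mutual distance at least $a\delta$. We claim that
\begin{equation}\label{eq:boxes}
\Vert g\sigma g^{-1}\Vert\leq2N+1.
\end{equation}
Let $b$ be one of the boxes, let $\sigma_b$ be the part of $\sigma$ supported in it, and let $b^+$ be its $a\delta/3$-neighborhood. Let $A$ be the affine approximation of $g$ at the center of $b$. On $b^+$, the map $A^{-1}g-\id$ is $O(\delta^2)$ and has derivative $O(\delta)$. So $A^{-1}g$ agrees on $b$ with some $h$ which is supported in $b^+$ and satisfies (\ref{eq:near}). Then $g\sigma_bg^{-1}=Ah\sigma_bh^{-1}A^{-1}$ is a product of $2N+1$ slides supported in $A(b^+)$. These sets are disjoint for different boxes, since they lie within $O(\delta^2)$ of the sets $g(b^+)$. This proves (\ref{eq:boxes}), with $\delta$ independent of $\sigma$.

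For $j=1,\ldots,N$, consider the family of cubes
$$\delta\big(v+(j/N,\ldots,j/N)+[a,1-a]^{N-1}\big),\qquad v\in{\mathbb Z}^{N-1}.$$
Each coordinate of a point rules out at most one $j$, so the interiors of all these cubes cover $\R^{N-1}$. By \S\ref{sec:notation}(4), $\tau$ is a product of $N$ slides $\tau_j$, where $\tau_j$ is supported in finitely many tubes $[-R,R]\times({\rm cube})$ of the $j$-th family. Let $\alpha$ parametrize the axes of these tubes. If $g_1$ and $g_2$ straighten $\alpha$ and $g\alpha$, then $g_2gg_1^{-1}$ fixes $J$ pointwise. By Lemma \ref{lem:germ}, $g$ agrees on a neighborhood $V$ of the axes with some $g'$ of norm $O(m+N^2)$.

Let $\kappa$ be a product of $N-1$ slides, in the directions $e_2,\ldots,e_N$, which contracts each tube into $V$. We take these slides to be supported within $a\delta/2$ of the tubes. Using a partition of unity in the first coordinate, we split each of them into two slides to which (\ref{eq:boxes}) applies. Hence $\Vert g\kappa g^{-1}\Vert=O(N^2)$, however thin $V$ is. Since $\kappa\tau_j\kappa^{-1}$ is supported in $V$,
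$$g\tau_jg^{-1}=(g\kappa g^{-1})^{-1}\;g'(\kappa\tau_j\kappa^{-1})g'^{-1}\;(g\kappa g^{-1}).$$
This has norm $O(m+N^2)$, and the lemma follows by summing over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:layers} for $N\geq4$]
Every $\alpha$ is $3N$-straight. Indeed, by (\ref{eq:near}) we may perturb $\alpha$ and the standard embedding, at a cost of $N$ each. Generic maps from $J$ to $\R^{N-1}$ are embeddings, so \S\ref{sec:notation}(5) lets us replace the $N$ coordinates one at a time. The group $G$ is perfect, by Thurston's theorem \cite{Thu}. Now apply Lemmas \ref{lem:six} and \ref{lem:conj}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:layers} for $N=3$]
It again suffices to show that every $\alpha$ is $O(1)$-straight. We call the third coordinate the height.

If one coordinate of $\alpha$ is an embedding of $J$, then $\alpha$ is $4$-straight, by \S\ref{sec:notation}(5). If each component of $\alpha$ has constant height, then $\alpha$ is $5$-straight. Indeed, one slide, supported in thin slabs about these heights, adds a small multiple of $s$ to the height and so makes it an embedding.

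Let $H\subset G$ be the group of diffeomorphisms joined to the identity by a compactly supported, height preserving isotopy. For any smooth foliation, the identity component of the group of compactly supported leaf preserving diffeomorphisms is perfect \cite{Ryb,Tsu}. So $H$ is perfect. Its elements send horizontal segments to arcs of constant height. By Lemmas \ref{lem:six} and \ref{lem:conj}, the norm is bounded on $H$.

Now let $\alpha$ be arbitrary. Joining its components, we may assume that $J$ is an interval. After a perturbation, its horizontal projection is an immersion with finitely many transverse double points, all in the interior. Choose points $c_0<\cdots<c_{n+1}$ with $J=[c_0,c_{n+1}]$, so that each overcrossing is a $c_i$ with $i$ even and each undercrossing is a $c_i$ with $i$ odd. Choose a Morse function $z$ on $J$ whose critical points are exactly $c_1,\ldots,c_n$, and which satisfies
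$$z(c_i)=(-1)^i\,i\qquad(0\leq i\leq n+1).$$
One vertical slide changes the height of $\alpha$ to $z$. Such a slide exists locally over the horizontal plane, since the order at each crossing is preserved. The local choices patch by a partition of unity, since the conditions on them are convex.

We claim that an element of $H$ now takes $\alpha$ to $\alpha'(s)=(s,0,z(s))$. This will finish the proof, because $\alpha'$ is $4$-straight. An isotopy of a subarc which keeps the height equal to $z$ has horizontal velocity, so it extends to an isotopy in $H$. We use this to make $\alpha=\alpha'$ near $[c_i,c_{n+1}]$, by downward induction on $i$. For $i=n+1$, linear interpolation on a short terminal subarc does it.

For the inductive step, choose $b\in(c_{i-1},c_i)$ so that $\alpha=\alpha'$ near $[b,c_{n+1}]$. Consider the slab of heights $z([c_{i-1},b])$. It is disjoint from $\alpha((b,c_i])$. Since $|z|<i$ on the slab, $\alpha([c_i,c_{n+1}])$ meets it in strands which cross it monotonically. Choose height preserving coordinates on the slab in which these strands are vertical. Their complement is then the product of an interval and a finitely punctured plane.

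On $[c_{i-1}-\eta,b]$, the arcs $\alpha$ and $\alpha'$ give two paths in this punctured plane which agree near $b$. (For $i=1$ we take $\eta=0$.) Since the other end is free, the paths are smoothly homotopic relative to a neighborhood of $b$. If $i>1$, both have nonzero velocity at the critical point $c_{i-1}$, and by general position the homotopy can be chosen to keep this velocity nonzero. After decreasing $\eta$, the homotopy together with the height $z$ is an isotopy of the subarc $[c_{i-1}-\eta,c_{n+1}]$. This completes the induction.
\end{proof}

\end{document}
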